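\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{eg}{Example}

\newcommand{\X}{\mathbf{X}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}_2}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}_\alpha(Q)}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Op}{\mathcal{O}}
\newcommand{\Sc}{\mathrm{Sc}}
\newcommand{\HS}{\mathrm{HS}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\ad}{ad}

\title{Second-Order Minimax Density Estimation\\ on Symmetric Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the asymptotics of the minimax $L_2$-risk for density estimation over Sobolev balls on symmetric spaces of non-compact type, for which Asta gave the rate of convergence. We obtain the exact constant for every smoothness $\alpha>0$ and the exact second term for every $\alpha>2$. The second term is an explicit combination of the scalar curvature and the bottom of the spectrum of the Laplacian, and the same formula holds on every non-compact homogeneous Riemannian manifold of dimension at least two. On spaces of non-compact type, kernel density estimators with invariant kernels can attain the constant but not the second term. Both are attained by a kernel that drifts along a positive eigenfunction of the Laplacian.
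\end{abstract}

\section{Introduction}
Covariance matrices, electrical impedances and latent positions of network nodes are observations with values in non-compact symmetric spaces. On a symmetric space of non-compact type and dimension $d$, Asta \cite{Asta21} constructed a kernel density estimator (KDE) whose squared $L_2$-risk over a Sobolev ball of order $\alpha$ is $O(n^{-2\alpha/(2\alpha+d)})$. The main theorem of \cite{Asta24} is a minimax lower bound of the same order with an unspecified constant. Rates are also available for deconvolution on the hyperbolic plane \cite{HKKM}, and for density estimation on compact manifolds and doubling spaces \cite{Pelletier,CGKPP,KN}.

Exact constants go back to Pinsker \cite{Pinsker}. They are known for densities on an interval \cite{EP} and on the line \cite{Golubev,Schipper,Efromovich}, and for Gaussian white noise on the sphere \cite{Klemela}. The closest second-order result we know is due to Allard \cite{Allard}, who gives a second term in Pinsker's theorem for the Gaussian sequence model on bounded Euclidean domains. We know of no earlier exact constant on a space of non-compact type. This paper finds the constant and the next term, which is where the geometry of the space first appears.

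Write $L=-\Delta\geq0$ for the Laplace--Beltrami operator, $\|\cdot\|$ for the $L_2$-norm, and $|f|_\alpha=\|L^{\alpha/2}f\|$. Let $\F$ be the set of probability densities $f\in L_2(\X)$ with $|f|_\alpha\leq Q$, and let
$$R_n=\inf_{\hat f}\sup_{f\in\F}\E_f\|\hat f-f\|^2,$$
where $\hat f$ ranges over all estimators based on independent samples $X_1,\ldots,X_n$ from $f$. With $w=(4\pi)^{-d/2}/\Gamma(\frac d2+1)$, put
$$T_n=\left(\frac{(\alpha+d)(2\alpha+d)Q^2n}{\alpha dw}\right)^{\frac1{2\alpha+d}},\qquad
P_n=\frac{2\alpha+d}{d}\,Q^2T_n^{-2\alpha},\qquad A=\frac{\alpha(\alpha+d)}{\alpha+d-2}.$$
Thus $P_n$ is an explicit multiple of $n^{-2\alpha/(2\alpha+d)}$. Let $\lambda_0$ be the bottom of the spectrum of $L$, let $\Sc$ be the scalar curvature, and put
$$\kappa=\frac{d\;\Sc}{6(2\alpha+d-2)}.$$

\begin{thm}\label{thm:main}
Suppose we are given
\begin{enumerate}
\item real numbers $Q>0$ and $\alpha>0$;
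\item a real number $\beta$ with $0<\beta<\alpha$ and $\beta\leq2$;
\item a connected non-compact homogeneous Riemannian manifold $\X$ of dimension $d\geq2$, for instance a symmetric space of non-compact type.
\end{enumerate}
Then, as $n\to\infty$,
$$R_n=P_n\Big(1+A(\kappa-\lambda_0)\,T_n^{-2}+o(T_n^{-\beta})\Big),$$
and this expansion is attained by an estimator of the form $n^{-1}\sum_iK_n(\cdot,X_i)$. In particular $R_n\sim P_n$ for all $\alpha>0$, and $T_n^2(R_n/P_n-1)\to A(\kappa-\lambda_0)$ for all $\alpha>2$.
\end{thm}

We follow Pinsker's plan of matching a linear estimator with a Gaussian prior. As in the work on the line \cite{Golubev,Schipper}, the prior perturbs a density that is spread over a large volume. Two obstacles arise at second order. First, the perturbation has to be localized to the region where the density lives, and this uses up Sobolev norm. In $\R^d$ the cost disappears as the region grows, but under a spectral gap it does not. We compute it exactly, and it is proportional to $\lambda_0$. Second, an estimator has to turn this cost into a gain. We do so by composing the bias operator of Pinsker's filter with an orthogonal operator built from a positive solution of $Lu=\lambda_0u$. The norm of the bias is unchanged, while the bound on the variance decreases at every point.

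On a symmetric space of non-compact type the resulting kernel singles out a point at infinity, and some loss of symmetry is unavoidable. Let $\G$ be the identity component of the isometry group. An \emph{invariant KDE} is an estimator $n^{-1}\sum_iK(\cdot,X_i)$ where $K$ is non-random, $K(\cdot,x)\in L_2(\X)$, and $K(\iota y,\iota x)=K(y,x)$ for all $\iota\in\G$. The kernel may depend on $n,\alpha,Q$ in any way. This class contains the estimators of \cite{Asta21} and, on these spaces, those of \cite{Pelletier}, for all deterministic bandwidths and cutoffs. Let $R_n^{\mathrm{inv}}$ be the minimax risk over $\F$ among invariant KDEs.

\begin{thm}\label{thm:inv}
Suppose we are given
\begin{enumerate}
\item real numbers $Q,\alpha,\beta$ as in Theorem \ref{thm:main};
\item a symmetric space $\X$ of non-compact type.
\end{enumerate}
Then $R_n^{\mathrm{inv}}=P_n\big(1+A\kappa\,T_n^{-2}+o(T_n^{-\beta})\big)$.
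\end{thm}

On such a space $\lambda_0=|\rho|^2>0$, where $\rho$ is the half-sum of the positive restricted roots with multiplicity. The two theorems therefore give the following.

\begin{cor}
Let $\X$ be a symmetric space of non-compact type and let $Q>0$. Then $R_n^{\mathrm{inv}}\sim R_n$ for all $\alpha>0$, whereas for $\alpha>2$
$$R_n^{\mathrm{inv}}/R_n=1+\big(A|\rho|^2+o(1)\big)T_n^{-2}.$$
\end{cor}

It is classical that invariant procedures need not be minimax under a non-amenable group \cite{BM}, and that principal eigenvalues govern second-order minimax risks in finite-dimensional problems \cite{Levit,Bickel}. The corollary is a nonparametric instance of both phenomena. For $\alpha\leq2$ we bound the remainder but do not identify the second term. Our estimators use the values of $\alpha$ and $Q$.

\section{Background}
\subsection{The van Trees Inequality}
Assouad's Lemma, the tool in \cite{Asta24}, loses a constant factor. We use instead the matrix van Trees inequality \cite{vanTrees,GL}, in the following special case.

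\begin{lem}[van Trees]\label{lem:vt}
Suppose we are given
\begin{enumerate}
\item densities $p_\theta$, $\theta\in\R^J$, with a common support, smooth in $\theta$ and with bounded score;
\item a standard Gaussian vector $\theta$ and, given $\theta$, a sample from $p_\theta$ with total Fisher information matrix $\mathcal I(\theta)$;
\item a square-integrable estimator $\hat\theta$ based on the sample.
\end{enumerate}
Then $\E(\hat\theta-\theta)(\hat\theta-\theta)^{\top}\geq(1+\E\,\mathcal I(\theta))^{-1}$ as quadratic forms.
\end{lem}

We need two standard Gaussian bounds \cite[Chapters 1--2]{AT}. An $\ell$-Lipschitz function of $\theta$ exceeds its mean by $t$ with probability at most $e^{-t^2/(2\ell^2)}$. Next, let $\xi$ be a smooth centered Gaussian field on $\X$ with $\E\xi^2\leq v$ and $\E|\nabla\xi|^2\leq vT^2$ everywhere, where $T\geq2$. Dudley's bound and the Borell--TIS inequality give, for any ball $\Omega$,
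\begin{equation}\label{eq:sup}
\PP\Big(\sup_\Omega|\xi|>C\sqrt{v\log T}+t\Big)\leq2e^{-t^2/(2v)}\qquad(t>0),
\end{equation}
where $C$ depends only on $\X$ and the radius of $\Omega$.

\subsection{Symmetric Spaces}
Theorem \ref{thm:main} uses only one feature of a non-compact symmetric space, namely that its isometries act transitively. A manifold $\X$ as in that theorem is complete and has constant scalar curvature. Every compact subset has arbitrarily many isometric copies, as far apart as we please. Moreover
$$\lambda_0=\inf\{\|\nabla g\|^2: g\in C_c^\infty(\X),\ \|g\|=1\}.$$
Call a tensor field \emph{$C^\infty$-bounded} if it and all of its covariant derivatives are bounded. Let $H^t$ be the domain of $(1+L)^{t/2}$. Since $\X$ has bounded geometry, a differential operator of order $j$ with $C^\infty$-bounded coefficients is bounded from $H^{N+j}$ to $H^N$ for each integer $N\geq0$, with norm controlled by finitely many of those bounds \cite{Shubin}.

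Since $\X$ is non-compact, there is a smooth $u>0$ with $Lu=\lambda_0u$ \cite[Theorem 2.1]{Sullivan}. All unit balls are isometric, so Harnack's inequality and interior elliptic estimates give $|\nabla^ju|\leq C_ju$. Hence $b=-\log u$ has a $C^\infty$-bounded gradient, and
\begin{equation}\label{eq:b}
\Delta b-|\nabla b|^2=\lambda_0,\qquad [L,b]=-2\nabla b\cdot\nabla-\Delta b .
\end{equation}
Here and below a function on $\X$ is identified with the operator of multiplication by it. On a symmetric space of non-compact type one can take $u=e^{\rho(\log a)}$ in Iwasawa coordinates $\X\cong NA$.

\begin{eg}
On the Poincar\'e halfplane $\HH=\{x+iy:y>0\}$ we have $\Sc=-2$, $\lambda_0=\frac14$, $u=y^{1/2}$ and $[L,b]=y\partial_y-\frac12$. Here $T_n^{2\alpha+2}=4\pi(\alpha+1)(\alpha+2)Q^2n/\alpha$, and for $\alpha>2$ Theorem \ref{thm:main} reads
$$R_n=(\alpha+1)Q^2T_n^{-2\alpha}\Big(1-(\alpha+2)\Big(\frac1{3\alpha}+\frac14\Big)T_n^{-2}+o(T_n^{-2})\Big).$$
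Deleting the term $\frac14$ gives the risk of the best invariant KDE.
\end{eg}

\subsection{Helgason--Fourier Analysis}
Let $\phi$ be a real, bounded, rapidly decreasing Borel function of $s\in[0,\infty)$. By elliptic regularity $\phi(L)$ has a smooth symmetric kernel, and by homogeneity this kernel is constant on the diagonal. The spectral theorem gives positive measures $\mu$ and $\mu_v$, for $v\in T_x\X$, such that
$$\phi(L)(x,x)=\tau(\phi):=\int\phi\,d\mu,\qquad \partial_v\partial_v'\,\phi(L)(x,x)=\tau_v(\phi):=\int\phi\,d\mu_v,$$
where $\partial_v$ and $\partial'_v$ act on the first and second variable. Differentiating the first identity along the diagonal gives, for derivatives in the first variable,
\begin{equation}\label{eq:diag}
\nabla\phi(L)(x,x)=0,\qquad \nabla^2_{v,v}\,\phi(L)(x,x)=-\tau_v(\phi).
\end{equation}
If $(e_j)$ is an orthonormal basis of real $L_2(\X)$ and $u_j=\phi(L)e_j$, then at every point
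\begin{equation}\label{eq:sums}
\sum_ju_j^2=\tau(\phi^2),\quad\sum_ju_j\nabla u_j=0,\quad\sum_j(\partial_vu_j)^2=\tau_v(\phi^2),\quad\sum_j|\nabla u_j|^2=\tau(s\phi^2).
\end{equation}

On a symmetric space of non-compact type, the Helgason--Fourier transform \cite[Chapter III]{Helgason} turns $L$ into multiplication by $|\lambda|^2+|\rho|^2$, $\lambda\in\mathfrak a^*$, and $\mu$ is the image under this function of the Plancherel measure $\varpi$ on $\mathfrak a^*$. If $K$ is the kernel of an invariant KDE, the transform turns $\K f=\int K(\cdot,x)f(x)\,dx$ into multiplication by a function $m(\lambda)$, and $\|K(\cdot,x)\|^2=\int|m|^2d\varpi$. We use this only for Theorem \ref{thm:inv}.

The following four facts hold for every $\X$ in Theorem \ref{thm:main}. The last two are usually stated for closed manifolds, and carry over by the first.
\begin{enumerate}
\item[(a)] \emph{Finite propagation} \cite{CGT}. If $F$ is an even Schwartz function with Fourier transform supported in $[-\ell,\ell]$, then $F(\sqrt L)(\cdot,x)$ is supported in the closed ball of radius $\ell$ about $x$ and depends only on the metric near that ball.
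\item[(b)] \emph{Local Weyl law} \cite{Hormander}. As $r\to\infty$, $\mu([0,r^2])=wr^d+O(r^{d-1})$.
\item[(c)] \emph{Smoothed expansion} \cite[Proposition 2.1]{DG}. Let $\tilde\mu$ be the even measure on $\R$ whose image under $r\mapsto r^2$ is $\mu$. Fix a real even Schwartz function $\chi$ whose Fourier transform is $1$ near $0$ and is supported in a sufficiently small subinterval of $[-1,1]$. Then $\chi*\tilde\mu(r)$ has an asymptotic expansion in the powers $r^{d-1},r^{d-2},\ldots$ as $r\to\infty$.
\item[(d)] \emph{Heat expansion} \cite[Chapter 2]{BGV}. As $t\to0$,
$$\tau(e^{-ts})=(4\pi t)^{-d/2}\big(1+\tfrac16\Sc\,t+O(t^2)\big),\qquad\tau_v(e^{-ts})\sim(4\pi t)^{-d/2}\frac{|v|^2}{2t}.$$
\end{enumerate}
By (d) and Karamata's Tauberian theorem,
\begin{equation}\label{eq:muv}
\mu_v([0,r^2])=\Big(\frac{w}{d+2}+o(1)\Big)r^{d+2}|v|^2 .
\end{equation}
This is uniform in $v$, because the left side is a quadratic form in $v$ that is invariant under isometries.

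\section{Main Proof}
Constants $C$ do not depend on $n$, and $n$ is assumed large. Define
$$k_T(s)=\big(1-(s/T^2)^{\alpha/2}\big)_+,\qquad\Psi_n(T)=Q^2T^{-2\alpha}+\frac{\tau(k_T^2)}n,$$
$$c=\frac{w\alpha^2}{\alpha+d-2},\qquad D_n=\frac{c\,T_n^{d-2}}{n}=AP_nT_n^{-2}.$$
The function $k_T$ is Pinsker's filter. By (b),
\begin{equation}\label{eq:calib}
T^{2\alpha}\tau(k_T-k_T^2)\sim\frac{\alpha dw\,T^{2\alpha+d}}{(\alpha+d)(2\alpha+d)}=nQ^2\,(T/T_n)^{2\alpha+d}\qquad(T\to\infty).
\end{equation}
If $K$ is the kernel of an operator $\K$, the estimator $\hat f=n^{-1}\sum_iK(\cdot,X_i)$ has risk
\begin{equation}\label{eq:risk}
\E_f\|\hat f-f\|^2=\|f-\K f\|^2+\frac1n\int\|K(\cdot,x)\|^2f(x)\,dx-\frac1n\|\K f\|^2 .
\end{equation}
For $\K=k_T(L)$ and $f\in\F$ this is at most $\Psi_n(T)$. We begin by expanding that bound.

\begin{lem}\label{lem:riesz}
We have $\Psi_n(T_n)=P_n+(\kappa+o(1))D_n$. If $T\sim T_n$, then $\Psi_n(T)\geq P_n+(\kappa+o(1))D_n$.
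\end{lem}
\begin{proof}
Let $c_0=2\alpha^2w/((\alpha+d)(2\alpha+d))$. The function $Q^2T^{-2\alpha}+c_0T^d/n$ takes its minimum $P_n$ at $T_n$, so it suffices to prove
\begin{equation}\label{eq:riesz}
\tau(k_T^2)=c_0T^d+(c\kappa+o(1))T^{d-2}.
\end{equation}
All moments of $\delta_0-\chi$ vanish. So for each $j\geq1$ it is the $j$th derivative of a bounded, rapidly decreasing function $\eta_j$, and
\begin{equation}\label{eq:eta}
G-\chi*G=\eta_j*G^{(j)}
\end{equation}
for bounded $G$ whose $j$th derivative is a finite measure. By (b), $\tilde\mu([r,r+1])\leq C(1+|r|)^{d-1}$. Therefore
\begin{equation}\label{eq:smooth}
\Big|\int(G-\chi*G)\,d\tilde\mu\Big|\leq C_j\int(1+|r|)^{d-1}\,d|G^{(j)}|(r).
\end{equation}

Let $F(r)$ be $e^{-r^2}$ or $(1-|r|^\alpha)_+^2$, and let $G(r)=F(r/T)$. We claim that the left side of \eqref{eq:smooth} is $o(T^{d-2})$. For the Gaussian, $j=3$ gives $O(T^{d-3})$. In the other case write $G=G_1+G_2$, where $G_1$ is the product of $G-1$ with a fixed cutoff that is $1$ on $[-1,1]$ and supported in $[-2,2]$. For $G_1$, the choice $j=1$ gives $O(T^{-\alpha})$. The measure $G_2'''$ consists of a density $O(T^{-\alpha}|r|^{\alpha-3})$ on $1\leq|r|<T$ and atoms of size $O(T^{-2})$ at $\pm T$. So for $G_2$, the choice $j=3$ gives $O\big(T^{-\alpha}\int_1^Tr^{\alpha+d-4}dr+T^{d-3}\big)$. The claim follows because $\alpha+d>2$.

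By (c),
$$\Phi(r):=\int_{-r}^r\chi*\tilde\mu=a_0r^d+a_1r^{d-1}+a_2r^{d-2}+a_3\log r+o(r^{d-2}),$$
where the logarithm is included only if $d=2$. By the claim and an integration by parts,
$$\int F(r/T)\,d\tilde\mu(r)=-\int_0^\infty F'(r)\,\Phi(Tr)\,dr+o(T^{d-2}).$$
Taking $F=e^{-r^2}$ and comparing with (d) at $t=T^{-2}$ yields $a_0=w$, $a_1=a_3=0$ and $a_2=wd\,\Sc/12$. For $F=(1-|r|^\alpha)_+^2$ we have $-\int_0^1F'(r)r^p\,dr=2\alpha^2/((p+\alpha)(p+2\alpha))$, and \eqref{eq:riesz} follows.
\end{proof}

Next we construct the estimator. Put $h=1/T$, $L_h=h^2L$ and $a(s)=\min(1,s^{\alpha/2})$, so that $k_T(L)=1-a(L_h)$. For real $\psi\in C_c^\infty((0,1))$ and $b$ as in \eqref{eq:b}, define
\begin{equation}\label{eq:est}
B=\psi(L_h)\,[L_h,b]\,\psi(L_h),\qquad\K=1-e^{B}a(L_h).
\end{equation}
The operator $B$ is real, bounded and skew-adjoint, so $e^B$ is orthogonal. Let $E=1_{[0,1]}(L_h)$ and $E_x=E(\cdot,x)$. Since $B=EBE$, we have $\K=\K E$. Thus $\K$ has the kernel $K(\cdot,x)=\K E_x\in L_2(\X)$.

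\begin{lem}\label{lem:upper}
For each $\epsilon>0$ there is a $\psi$ such that, for all large $T$, the estimator with kernel \eqref{eq:est} satisfies
$$\sup_{f\in\F}\E_f\|\hat f-f\|^2\leq\Psi_n(T)-(c\lambda_0-\epsilon)\,T^{d-2}/n.$$
\end{lem}
\begin{proof}
For $f\in\F$ we have $\|f-\K f\|=\|a(L_h)f\|\leq QT^{-\alpha}$. By \eqref{eq:risk} it remains to bound $\|K(\cdot,x)\|^2$ uniformly in $x$. In operator identities we write $\phi$ for $\phi(L_h)$. Orthogonality of $e^B$ gives
\begin{equation}\label{eq:var}
\|K(\cdot,x)\|^2=\|E_x-e^BaE_x\|^2=\tau(k_T^2)-2\langle(e^B-1)aE_x,E_x\rangle .
\end{equation}

Let $\Op_j$ be the class of families of operators $Z$, indexed by $h\in(0,1]$, such that
$$\|(1+L_h)^{N/2}Z(1+L_h)^{-(N+j)/2}\|\leq C_Nh^j\qquad\text{for all integers }N\geq0.$$
Then $\Op_i\Op_j\subset\Op_{i+j}$, and bounded functions of $L_h$ lie in $\Op_0$. By (b), $\|E_x\|\leq Ch^{-d/2}$ and $|f(x)|\leq Ch^{-d/2}\|(1+L_h)^df\|$. Hence
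\begin{equation}\label{eq:rem}
\sup_x|(ZE)(x,x)|=\sup_x|(ZE_x)(x)|=O(h^{3-d})\qquad(Z\in\Op_3).
\end{equation}
Put $Y_1=[L_h,b]$ and $Y_{j+1}=[L_h,Y_j]$. Then $Y_j$ is $h^{2j}$ times a fixed differential operator of order at most $j$ with $C^\infty$-bounded coefficients. Since $h^2(1+L)\leq1+L_h$,
$$\|(1+L_h)^{N/2}Y_jf\|\leq Ch^{2j}\big(\|f\|_{H^j}+h^N\|f\|_{H^{N+j}}\big)\leq Ch^j\|(1+L_h)^{(N+j)/2}f\|.$$
So $Y_j\in\Op_j$. In particular $\|B\|=O(h)$, and \eqref{eq:var} becomes
\begin{equation}\label{eq:var2}
\|K(\cdot,x)\|^2=\tau(k_T^2)-2(Ba)(x,x)-(B^2a)(x,x)+O(h^{3-d}).
\end{equation}
Taylor's formula gives
$$e^{itL_h}Y_1=(Y_1+itY_2)e^{itL_h}-\int_0^t(t-t')\,e^{it'L_h}Y_3\,e^{i(t-t')L_h}\,dt'.$$
For $\phi\in C_c^\infty(\R)$, Fourier inversion then gives $\phi Y_1\in Y_1\phi+Y_2\phi'+\Op_3$. Stopping one order earlier gives $\phi Y_1\in Y_1\phi+\Op_2$. Consequently
\begin{equation}\label{eq:comm}
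Ba\in Y_1\psi^2a+Y_2\psi\psi'a+\Op_3E,\qquad B^2a\in Y_1^2\psi^4a+\Op_3E .
\end{equation}

Put $M(\phi)=w\int_0^1\phi(r^2)r^{d+1}dr$. For $\phi\in C_c^\infty((0,1))$, (b) and \eqref{eq:muv} give
$$h^d\tau(\phi(h^2\cdot))\to wd\int_0^1\phi(r^2)r^{d-1}dr=-2M(\phi'),\qquad h^{d+2}\tau_v(\phi(h^2\cdot))\to M(\phi)|v|^2 .$$
The second-order parts of $Y_2$ and $Y_1^2$ are $4h^4\langle\nabla^2b,\nabla^2\,\cdot\,\rangle$ and $4h^4\nabla^2_{\nabla b,\nabla b}$. By \eqref{eq:diag}, their lower-order parts contribute $O(h^{4-d})$ to the diagonals below. So \eqref{eq:b} and \eqref{eq:diag} give, uniformly in $x$,
\begin{align*}
h^{d-2}(Y_1\phi)(x,x)&\to2M(\phi')\,\Delta b(x),\\
h^{d-2}(Y_2\phi)(x,x)&\to-4M(\phi)\,\Delta b(x),\\
h^{d-2}(Y_1^2\phi)(x,x)&\to-4M(\phi)\,|\nabla b(x)|^2 .
\end{align*}
Insert these limits into \eqref{eq:comm}. The terms in $\psi\psi'a$ cancel, and \eqref{eq:rem} and \eqref{eq:var2} yield, uniformly in $x$,
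$$\|K(\cdot,x)\|^2=\tau(k_T^2)-T^{d-2}\Big(4M(\psi^2a')\,\Delta b(x)-4M(\psi^4a)\,|\nabla b(x)|^2+o(1)\Big).$$
Take $\psi=\omega\sqrt{a'/a}$, where $\omega\in C_c^\infty((0,1))$ and $0\leq\omega\leq1$. As $\omega$ increases to $1$, both coefficients tend to
$$4M(a'^2/a)=w\alpha^2\int_0^1r^{\alpha+d-3}dr=c.$$
The functions $\Delta b$ and $|\nabla b|^2$ are bounded and differ by $\lambda_0$, so a suitable $\omega$ proves the lemma.
\end{proof}

We turn to the lower bounds. Let $\gamma=\frac12(\alpha+\min(\alpha,d))$, which exceeds $\beta$. Fix $\delta>0$ with $\beta+4\delta<\gamma$ and set
$$V=2\lceil T_n^{\beta+3\delta}\rceil,\qquad\varepsilon_n=T_n^{-\beta-\delta},\qquad v_n=T_n^{-2\gamma}\log T_n,\qquad
S(s)=\big(T^\alpha\max(s,1)^{-\alpha/2}-1\big)_+ .$$
The prior will live on $V$ disjoint copies of a fixed compact set, and $S/n$ will be its variance at the spectral value $s$. By (b), $\tau(S)\leq C(T^d+T^\alpha)\log T$. So for $T\sim T_n$,
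\begin{equation}\label{eq:v}
\tau(S)/n\leq Cv_n,\qquad\tau(sS)/n\leq Cv_nT^2,\qquad V^2v_n\leq T_n^{-\delta}.
\end{equation}

Fix $\Lambda>\lambda_0$ and a real $g_0\in C_c^\infty(\X)$ with $\|g_0\|=1$ and $\|\nabla g_0\|^2<\Lambda$. Fix a non-negative $\zeta_0\in C_c^\infty(\X)$ that equals $1$ on the support of $g_0$. Choose isometries $\iota_1,\ldots,\iota_V$ such that the functions $\zeta_0\circ\iota_j$ have disjoint supports, and put
$$g=V^{-1/2}\sum_{j=1}^Vg_0\circ\iota_j,\qquad q_0=g^2+4V^{-2}\sum_{j=1}^V\zeta_0\circ\iota_j,\qquad Z_0=\int q_0 .$$
Then $\|g\|=1$. Integer powers of $1+L$ preserve supports, so
\begin{equation}\label{eq:q0}
1\leq Z_0\leq1+C/V,\qquad\|q_0\|^2+|q_0|_\alpha^2\leq C/V .
\end{equation}
The next lemma measures the cost of localizing by $g$. We write $\|\cdot\|_{\HS}$ for the Hilbert--Schmidt norm.

\begin{lem}\label{lem:loc}
For all large $T$, uniformly in $V$,
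$$\|L^{\alpha/2}gS(L)^{1/2}\|_{\HS}^2\leq T^{2\alpha}\big(\tau(k_T-k_T^2)+c\Lambda T^{d-2}\big).$$
\end{lem}
\begin{proof}
Let $F\geq0$ be bounded and supported in $[0,T^2]$. Let $N$ be even, and let $D$ be a differential operator of order at most $N$ whose smooth coefficients have compact support in an open ball $\Omega$. The interior elliptic estimate $\|Df\|^2\leq C_D\int_\Omega\big(f^2+(L^{N/2}f)^2\big)$ and \eqref{eq:sums} give
\begin{equation}\label{eq:hs}
\|DF(L)^{1/2}\|_{\HS}^2\leq C_D'\,\tau((1+s^N)F).
\end{equation}
Left and right multiplication by $L$ are commuting self-adjoint operators on the Hilbert--Schmidt class. Let $\nu(dt,ds)$ be their joint spectral measure at the element $g\,1_{[0,T^2]}(L)$, with $t$ the left variable. By \eqref{eq:hs} all its moments are finite. The quantity to be bounded is $\int t^\alpha S(s)\,d\nu$.

Multiplication by $t-s$ corresponds to $\ad_L=[L,\cdot\,]$. We have $[L,g]=(Lg)-2\nabla g\cdot\nabla$, and $\ad_L^N(g)$ is a differential operator of order at most $N$. Thus \eqref{eq:sums} and \eqref{eq:hs} give the sum rules
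\begin{align*}
\int F(s)\,d\nu&=\tau(F),\\
\int(t-s)F(s)\,d\nu&=\|\nabla g_0\|^2\,\tau(F),\\
\int(t-s)^2F(s)\,d\nu&=\|Lg_0\|^2\,\tau(F)+4\int_\X\tau_{\nabla g_0(x)}(F)\,dx,\\
\int(t-s)^{2N}F(s)\,d\nu&\leq C\,\tau((1+s^N)F).
\end{align*}
Since the copies of $g_0$ have disjoint supports, these four integrals are the same for $g$ as for $g_0$. In particular $C$ does not depend on $V$.

Fix an even $N\geq\max(2,\alpha)$ and $\epsilon>0$. By Taylor's theorem near $z=0$ and by comparing growth elsewhere,
$$(1+z)^\alpha\leq1+\alpha z+\big(\tfrac12\alpha(\alpha-1)+\epsilon\big)z^2+C_\epsilon z^{2N}\qquad(z\geq-1).$$
For $s\geq1$ we apply this with $z=(t-s)/s$. For $s<1$ we use $t^\alpha\leq C(1+(t-s)^{2N})$, so that region contributes $O(T^\alpha)=o(T^{2\alpha+d-2})$. Put $S_1=S\,1_{[1,\infty)}$ and
$$c'=w\int_0^1(r^{-\alpha}-1)\,r^{2\alpha+d-3}dr=\frac{w\alpha}{(\alpha+d-2)(2\alpha+d-2)}.$$
Since $\alpha+d>2$, integration by parts against (b) and \eqref{eq:muv} gives
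$$\frac{\tau(s^{\alpha-1}S_1)}{T^{2\alpha+d-2}}\to dc',\qquad\frac{\tau_v(s^{\alpha-2}S_1)}{T^{2\alpha+d-2}}\to c'|v|^2,\qquad\frac{\tau(s^{\alpha-2}S_1)}{T^{2\alpha+d-2}}\to0 .$$
The last limit disposes of the term with $\|Lg_0\|^2$ and, because $N\geq2$, of the term with $z^{2N}$. Hence
$$\int t^\alpha S(s)\,d\nu\leq\tau(s^\alpha S)+\Big(\big(\alpha d+2\alpha(\alpha-1)+4\epsilon\big)c'\|\nabla g_0\|^2+o(1)\Big)T^{2\alpha+d-2}.$$
Finally $s^\alpha S\leq T^{2\alpha}(k_T-k_T^2)$ and $(\alpha d+2\alpha(\alpha-1))c'=c$. Taking $\epsilon$ small finishes the proof.
\end{proof}

\begin{lem}\label{lem:lower}
For each $\Lambda>\lambda_0$ there is a sequence $T\sim T_n$ such that
$$R_n\geq\Psi_n(T)-\Lambda D_n-o(P_nT_n^{-\beta}).$$
\end{lem}
\begin{proof}
By \eqref{eq:calib} and continuity there is $T\sim T_n$ with
\begin{equation}\label{eq:T}
T^{2\alpha}\big(\tau(k_T-k_T^2)+c\Lambda T^{d-2}\big)=nQ^2(1-\varepsilon_n).
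\end{equation}

\emph{The prior.} Write $S$ also for $S(L)$. Let $(e_j)$ be an orthonormal basis of the orthogonal complement of $S^{1/2}g$. For a standard Gaussian $\theta\in\R^J$ put
$$W\theta=\sum_{j=1}^J\theta_jS^{1/2}e_j,\qquad\xi=n^{-1/2}W\theta .$$
Then $\int g\xi=0$. All bounds below are uniform in $J$. Let $\varsigma:\R\to[-2/V,2/V]$ be smooth, with $|\varsigma'|\leq1$ and $\varsigma(z)=z$ for $|z|\leq1/V$. Define
$$q_\theta=q_0+g\,\varsigma(\xi),\qquad Z_\theta=\int q_\theta,\qquad p_\theta=q_\theta/Z_\theta .$$
Since $2|g|/V\leq q_0/2$, we have $q_0/2\leq q_\theta\leq3q_0/2$. So the $p_\theta$ are densities satisfying the hypotheses of Lemma \ref{lem:vt}, with $Z_\theta\geq\frac12$ and $\|p_\theta\|\leq3\|q_0\|\leq1$.

\emph{The prior is almost carried by $\F$.} Let $\mathcal A_1$ be the event that $|\xi|\leq1/V$ on the support of $g$. By \eqref{eq:sums}, \eqref{eq:v}, \eqref{eq:sup} and a union bound over the $V$ copies, $\PP(\mathcal A_1^c)\leq2V\exp(-T^\delta/C)$.

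Let $\mathcal A_2$ be the event $|q_0+g\xi|_\alpha\leq Q$. Since $\xi$ is centered, Lemma \ref{lem:loc}, \eqref{eq:q0} and \eqref{eq:T} give
$$\E|q_0+g\xi|_\alpha^2\leq C/V+Q^2(1-\varepsilon_n)\leq Q^2(1-\varepsilon_n/4)^2 .$$
The functions $V^{1/2}g$ are $C^\infty$-bounded uniformly in $V$. By interpolation, multiplication by $g$ has norm at most $CV^{-1/2}$ on $H^\alpha$. Also $(1+s)^\alpha S(s)\leq CT^{2\alpha}$. So the squared Lipschitz constant of $\theta\mapsto|q_0+g\xi|_\alpha$ is at most $CT^{2\alpha}/(nV)\leq C/(VT^d)$. Since $\beta\leq d$,
$$\PP(\mathcal A_2^c)\leq\exp(-\varepsilon_n^2VT^d/C)\leq\exp(-T^\delta/C).$$
On $\mathcal A_1$ we have $q_\theta=q_0+g\xi$ and $Z_\theta=Z_0\geq1$. Hence $p_\theta\in\F$ on $\mathcal A_1\cap\mathcal A_2$.

\emph{Fisher information.} For $y\in\R^J$, the score of $p_\theta$ in the direction $y$ is $\partial_yq_\theta/q_\theta$ minus its mean. Therefore
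$$y^\top\mathcal I(\theta)y\leq\frac1{Z_\theta}\int_{\{g\neq0\}}\frac{g^2}{q_\theta}(Wy)^2 .$$
This is always at most $4\|Wy\|^2$. The event $\mathcal A_1$ is invariant under $\theta\mapsto-\theta$. On it, wherever $g\neq0$, we have $g^2\xi^2\leq4V^{-2}q_0=q_0(q_0-g^2)$, and so
$$\frac12\Big(\frac{g^2}{q_\theta}+\frac{g^2}{q_{-\theta}}\Big)=\frac{g^2q_0}{q_0^2-g^2\xi^2}\leq1 .$$
It follows that $\E\,\mathcal I(\theta)\leq(1+4\PP(\mathcal A_1^c))W^*W\leq(1+1/V)W^*W$.

\emph{Bayes risk.} Let $\hat f$ be any estimator and $r(\hat f)$ its maximal risk over $\F$. Let $\tilde f$ be the projection of $\hat f$ onto the unit ball of $L_2(\X)$, which is at least as close as $\hat f$ to every $p_\theta$. On $\mathcal A_1\cap\mathcal A_2$ we have $g\xi=Z_0p_\theta-q_0$. On the complement we use the Cauchy--Schwarz inequality and $\E\|g\xi\|^4\leq Cv_n^2$. This gives
$$\E\|(Z_0\tilde f-q_0)-g\xi\|^2\leq Z_0^2\,r(\hat f)+O(n^{-2}).$$
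The left side is at least the Bayes risk for estimating $g\xi=n^{-1/2}gW\theta$. That risk is attained by $n^{-1/2}gW\hat\theta$, where $\hat\theta$ is the posterior mean. Lemma \ref{lem:vt} therefore gives
$$r(\hat f)\geq\frac{1-C/V}{n}\,\tr\big(gW(1+W^*W)^{-1}W^*g\big)-O(n^{-2}).$$

We have $W(1+W^*W)^{-1}W^*=1-(1+WW^*)^{-1}$. As $J\to\infty$, $WW^*$ converges strongly to an operator $S'$ with $0\leq S'\leq S$ and $S-S'$ of rank at most one. The operator $(1+S')^{-1}-(1+S)^{-1}$ then has rank and norm at most one. By Fatou's lemma, the lower limit of the trace is at least
$$\tr\big(gS(1+S)^{-1}g\big)-\|g\|_\infty^2=\tau\Big(\frac S{1+S}\Big)-\|g\|_\infty^2\geq\tau(k_T)-CT^{-\alpha}-C/V.$$
Here we used that $S/(1+S)$ equals $k_T$ on $[1,\infty)$ and differs from it by at most $T^{-\alpha}$ on $[0,1]$. Now $\tau(k_T)/n=O(P_n)$, $1/V=o(T_n^{-\beta})$ and $1/n=O(P_nT_n^{-2})$. So $R_n\geq\tau(k_T)/n-o(P_nT_n^{-\beta})$. Finally, \eqref{eq:T} gives
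$$\frac{\tau(k_T)}n=\Psi_n(T)-\varepsilon_nQ^2T^{-2\alpha}-\frac{c\Lambda T^{d-2}}n=\Psi_n(T)-\Lambda D_n-o(P_nT_n^{-\beta}).\qedhere$$
\end{proof}

Against an invariant KDE we can localize white noise first and filter it afterwards. Because the kernel commutes with the filter, the cost found in Lemma \ref{lem:loc} does not arise.

\begin{lem}\label{lem:inv}
If $\X$ is a symmetric space of non-compact type, there is a sequence $T\sim T_n$ such that $R_n^{\mathrm{inv}}\geq\Psi_n(T)-o(P_nT_n^{-\beta})$.
\end{lem}
\begin{proof}
\emph{A filter with compactly supported kernel.} Let $\ell=T^{\delta'}$, where $0<\delta'<\min(\frac13,\frac\alpha{\alpha+d})$. Fix a smooth even function $\varrho$ with $\max(1,|r|)\leq\varrho(r)\leq\max(2,|r|)$. Fix a smooth $\omega:\R\to[0,1]$ that is $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$. Put
$$y(r)=\Big(\frac{\ell\varrho(r/\ell)}{T}\Big)^\alpha,\qquad\sigma(r)=\omega\Big(\frac{T-|r|}\ell\Big)\Big(\frac1{y(r)}-1\Big)_+^{1/2}.$$
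Inside $\tau$, functions of $r$ are evaluated at $r=\sqrt s$. We have $\sigma^2\leq S$, with equality for $2\ell\leq r\leq T-2\ell$. Hence $\tau(s^\alpha\sigma^2)\sim T^{2\alpha}\tau(k_T-k_T^2)$, and by \eqref{eq:calib} and continuity we can choose $T\sim T_n$ with $\tau(s^\alpha\sigma^2)=nQ^2$.

Compare the function $\sigma^2/(1+\sigma^2)-(r/T)^{2\alpha}\sigma^2$ with $k_T^2$. They agree for $2\ell\leq r\leq T-2\ell$ and for $r\geq T$. The region $r<2\ell$ has $\mu$-measure $O(\ell^d)$, and there the first function is at least $1-2(2\ell/T)^\alpha$ while $k_T^2\leq1$. The region $T-2\ell<r<T$ has measure $O(\ell T^{d-1})$, and there the first function is non-negative while $k_T^2=O(\ell^2/T^2)$. The total deficit is $O(\ell^{\alpha+d}T^{-\alpha}+\ell^3T^{d-3})=o(T^{d-2})$. Thus
\begin{equation}\label{eq:sigma}
\frac1n\,\tau\Big(\frac{\sigma^2}{1+\sigma^2}\Big)\geq\Psi_n(T)-o(D_n).
\end{equation}

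On the support of $\sigma$ we have $|y^{(j)}|\leq C_j\ell^{-j}\min(y,1-y)$ for $j\geq1$. Hence $|\sigma^{(j)}|\leq C_jT^{\alpha/2}\ell^{-j}$. Put $\phi=\chi*\sigma$. By \eqref{eq:eta} with $j$ large,
\begin{equation}\label{eq:phi}
|\phi(r)-\sigma(r)|\leq C_NT^{-N}(1+|r|)^{-N}\qquad\text{for every }N.
\end{equation}
By (a), the kernel of $\phi(\sqrt L)$ vanishes at distances greater than $1$.

\emph{Test densities.} Fix $o\in\X$ and a density $p\in C_c^\infty(\X)$ that is positive on the closed ball $\Omega$ of radius $2$ about $o$. Take any invariant KDE $\hat f$, with operator $\K$, multiplier $m$ and maximal risk $r(\hat f)$. No constant below depends on $\hat f$. Let
$$U=\sup\{\|f-\K f\|^2:f\in\F,\ \|f\|^2\leq4\|p\|^2/V\}.$$
By \eqref{eq:risk} and $\|\K f\|^2\leq2\|f\|^2+2\|f-\K f\|^2$,
\begin{equation}\label{eq:U}
r(\hat f)\geq\Big(1-\frac2n\Big)U+\frac1n\int|m|^2d\varpi-\frac C{nV}.
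\end{equation}
We claim that, for a large constant $C_1$, every smooth real $z$ supported in $\Omega$ satisfies
\begin{equation}\label{eq:z}
\|z-\K z\|^2\leq U\Big(\big(1+C_1/V\big)Q^{-2}|z|_\alpha^2+C_1V\|z\|_\infty^2\Big).
\end{equation}
Scale $z$ so that the factor multiplying $U$ is $1$. If $C_1$ is large and $V\geq C_1$, then $V^{-1/2}|z|\leq p/V$ and $|p|_\alpha^2/V+|z|_\alpha^2<Q^2$. For $\iota_1,\ldots,\iota_V\in\G$ such that the $p\circ\iota_j$ have disjoint supports, put
$$f=\sum_{j=1}^V\big(V^{-1}p+(-1)^jV^{-1/2}z\big)\circ\iota_j .$$
Since $V$ is even, $f$ is a density, and $\|f\|^2\leq4\|p\|^2/V$. Let the mutual distances of the points $\iota_j^{-1}o$ tend to infinity. Translates of fixed $L_2$-functions then become orthogonal, and both $L^{\alpha/2}$ and $\K$ commute with translations. Therefore
$$|f|_\alpha^2\to|p|_\alpha^2/V+|z|_\alpha^2<Q^2,\qquad\|f-\K f\|^2\to\|p-\K p\|^2/V+\|z-\K z\|^2 ,$$
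which proves \eqref{eq:z}.

\emph{Averaging.} Let $g_1$ be the indicator of the unit ball about $o$, normalized in $L_2$. Let $(e_j)$ be an orthonormal basis of $L_2(\X)$ and let $\theta\in\R^J$ be standard Gaussian. The field
$$z=n^{-1/2}\sum_{j=1}^J\theta_j\,\phi(\sqrt L)(g_1e_j)$$
is smooth and supported in $\Omega$. By \eqref{eq:phi}, $\E|z|_\alpha^2\leq\tau(s^\alpha\phi^2)/n\leq Q^2(1+1/V)$. Since $g_1$ is bounded, \eqref{eq:sums}, \eqref{eq:v} and \eqref{eq:phi} give $\E z^2\leq Cv_n$ and $\E|\nabla z|^2\leq Cv_nT^2$. By \eqref{eq:sup},
$$V\,\E\|z\|_\infty^2\leq CVv_n\log T\leq C/V .$$
As $J\to\infty$, the Plancherel theorem gives
$$\E\|z-\K z\|^2\to\frac1n\int g_1(x)^2\,\big\|(1-\K)\phi(\sqrt L)(\cdot,x)\big\|^2dx=\frac1n\int|1-m|^2\phi^2\,d\varpi,$$
where $\phi$ is evaluated at $(|\lambda|^2+|\rho|^2)^{1/2}$. Take expectations in \eqref{eq:z} and substitute into \eqref{eq:U}. Minimizing pointwise over $m$, we obtain
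$$r(\hat f)\geq\frac{1-C/V}n\int\big(|1-m|^2\phi^2+|m|^2\big)d\varpi-\frac C{nV}\geq\frac{1-C/V}n\,\tau\Big(\frac{\phi^2}{1+\phi^2}\Big)-\frac C{nV}.$$
The lemma follows from \eqref{eq:sigma} and \eqref{eq:phi}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Apply Lemma \ref{lem:upper} with $T=T_n$, letting $\epsilon$ tend to $0$ sufficiently slowly with $n$. By Lemma \ref{lem:riesz}, the resulting estimators have maximal risk at most $P_n+(\kappa-\lambda_0+o(1))D_n$. Conversely, Lemmas \ref{lem:riesz} and \ref{lem:lower} give
$$R_n\geq P_n+(\kappa-\Lambda)D_n-o(P_nT_n^{-\beta})$$
for every $\Lambda>\lambda_0$. Since $D_n=AP_nT_n^{-2}$ and $\beta\leq2$, letting $\Lambda$ decrease to $\lambda_0$ proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:inv}]
The kernel of $k_{T_n}(L)$ is invariant, so $R_n^{\mathrm{inv}}\leq\Psi_n(T_n)$ by \eqref{eq:risk}. Lemma \ref{lem:inv} gives the lower bound, and Lemma \ref{lem:riesz} evaluates both.
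\end{proof}

\end{document}
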